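# On the Price of Invertible Preprocessing in Generalized Iterative Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Iterative Scaling (GIS) can often be accelerated by translating and whitening its features. How close can such a change of coordinates come to the fastest representation of a model? We compare invertible affine preprocessing of $d$ features with preprocessing that adds linearly dependent features, measuring speed by the local convergence rate on a finite sample space. We construct models on which every invertible preprocessing is slower than a simple set of $4d$ features by a factor of at least $d^{2/3}$, up to logarithms. The exponent $2/3$ is optimal among models whose whitened feature vectors have length polynomial in $d$. Without this restriction, the loss can be at least a constant times $d$. We also determine the value of $r$ extra features: for $d^{2/3}\ln^{4/3}d\le r\le d$, the worst-case loss is of order exactly $(d/r)^2$. The $d^{2/3}$ and $(d/r)^2$ lower bounds rest on a singular value estimate for a Gaussian matrix that holds simultaneously for all $\ell_1$-bounded recombinations of its rows.

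## 1 Preprocessing for Iterative Scaling

A bound optimizer improves an objective by repeatedly optimizing a simpler bound on it. The bound usually depends on how the problem is written down, so equivalent descriptions of one problem can lead to very different rates of convergence.

GIS [2] is a standard example. It fits a family $p(x|\Theta)\propto\exp(\Theta^TF(x))$ on a finite set $\mathcal X$ to an empirical distribution $\bar p$. We assume that the vectors $F(x)$ affinely span $\mathbb R^d$ and that the maximum likelihood distribution $p^*$ exists in the family. We call the family together with its data a *model*. The features can be rewritten in many ways without changing $p^*$:

---
**GIS with $M$ preprocessed features:**

* **Choose:** nonzero functions $f_1,\dots,f_M$ on $\mathcal X$ such that
  1. $f_i\ge0$ and $\sum_if_i\le1$;
  2. $1,f_1,\dots,f_M$ span the same space as $1,F_1,\dots,F_d$.
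* **Iterate:** $p^{t+1}(x)\propto p^t(x)\prod_i\left(\mathbb E_{\bar p}f_i/\mathbb E_{p^t}f_i\right)^{f_i(x)}$.
---

The usual step size $1/\max_x\sum_if_i(x)$ has been absorbed into the features. The case $M=d$ is an invertible affine change of coordinates, and $M=d+1$ allows the customary slack feature.

Salakhutdinov, Roweis and Ghahramani [1] derived the convergence rate matrix of GIS. They proposed translation and whitening as the optimal transformations, and reported substantial speedups. The influence of the representation has also been studied for finite termination of cyclic scaling [3], and observed numerically for different normalizations of GIS [4].

We address two questions that this work leaves open. How much speed is lost by insisting on an invertible transformation, even the best one? And how many extra features are needed to recover it?

## 2 Convergence Rates and Main Results

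How fast is a given preprocessing? Let $\bar F$ and $\mathrm{Cov}$ be the mean and covariance of $F$ under $p^*$, and put $z=\mathrm{Cov}^{-1/2}(F-\bar F)$. Each feature has the form $f_i=b_i+u_i^Tz$, where $b_i=\mathbb E_{p^*}f_i=\mathbb E_{\bar p}f_i>0$. In the coordinates $p_\theta\propto p^*e^{\theta^Tz}$, one iteration is

$$\theta\mapsto\theta-\sum_iu_i\ln\left(1+u_i^T\mathbb E_\theta z/b_i\right).\tag{1}$$

Since $\mathbb E_\theta z=\theta+O(\|\theta\|^2)$, the convergence rate matrix is $I-Q$, where

$$Q=\sum_iu_iu_i^T/b_i.\tag{2}$$

This is the rate formula of [1], with the directions that do not change the distribution removed. By Cauchy–Schwarz,
$$(u_i^Tv)^2=(\mathbb E_{p^*}f_i\,v^Tz)^2\le b_i\,\mathbb E_{p^*}f_i(v^Tz)^2,$$
so $0\prec Q\preceq I$. The local rate is therefore $1-1/T$, where $T=1/\lambda_{\min}(Q)$. When $T$ is large, about $T$ iterations reduce the slowest component of the error by a factor $e$.

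Let $T_M$ be the infimum of $T$ over preprocessings with at most $M$ features, and let $T_\infty=\inf_MT_M$. *The preprocessing may be chosen with full knowledge of $p^*$.* We measure the spread of a model by the affine invariant

$$\Lambda=\max_x\|z(x)\|^2\ge d.$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $d^2/r^2=\infty$ when $r=0$.

**Theorem 1.** For every sufficiently large $d$ there is a model with $\Lambda\le Cd\ln d$ and $T_{4d}\le Cd\ln d$ such that, for all $0\le r\le d$,

$$T_{d+r}\ \ge\ c\,\min\left\{\frac{d^{2/3}}{\ln^{8/3}d},\ \frac{d^2}{r^2}\right\}T_{4d}.$$

**Theorem 2.** Every model with $d\ge2$ satisfies

* **(a)** $T_{d+r}\le C(d/r)^2\,T_\infty$ for $1\le r\le d$;
* **(b)** $T_d\le d^{2/3}\exp\big(C\sqrt{\ell\ln\ell}\big)\,T_\infty$, where $\ell=\ln(4\Lambda)$.

**Theorem 3.** For every $d\ge4$ there is a model with $T_d\ge(d/512)\,T_\infty$. Hence the dependence on $\Lambda$ in Theorem 2(b) cannot be removed.

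Theorems 1 and 2 match. For any fixed $a>1$, uniformly in $0\le r\le d$,

$$\sup_{\text{models with }\Lambda\le d^a}\ \frac{T_{d+r}}{T_\infty}=\min\{d^{2/3},\,d^2/r^2\}\cdot d^{\pm o(1)}.\tag{3}$$

For $r\ge d^{2/3}\ln^{4/3}d$ the supremum is within constant factors of $d^2/r^2$, with or without the restriction on $\Lambda$.

In words: *for models of polynomial spread, the worst-case exponent of the loss stays at $2/3$ until about $d^{2/3}$ features have been added. The loss then falls quadratically, and $2d$ features always suffice up to a constant factor.* These features are cheap to use. One iteration needs a single expectation of the original feature vector and $O(Md)$ further operations. For $M\le4d$ this is the same order of work as applying a dense whitening matrix.

## 3 Models That Need Extra Features

### 3.1 From Polytopes to Models

Which features are admissible depends only on the convex hull of the vectors $F(x)$. We therefore start with a polytope $K\subset\mathbb R^d$ that contains the points $\pm\rho e_i$, $1\le i\le d$, for some $\rho>0$.

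For each vertex $v$ of $K$, list one copy of $v$ and $N$ copies of $-v/N$, with $N$ so large that $-v/N\in K$. Add equally many copies of each of the points $\pm\rho e_i$. Let $\mathcal X$ index this list, let $F(x)$ be the listed point, and let $\bar p$ be uniform. Then $p^*=\bar p$, the hull is $K$, and $\bar F=0$. With enough copies of the points $\pm\rho e_i$,

$$\frac{\rho^2}{2d}I\preceq\mathrm{Cov}\preceq\frac{2\rho^2}{d}I.$$

In this section we write features in the original coordinates, as $f_i=b_i+u_i^TF$, and put $Q_0=\sum_iu_iu_i^T/b_i$. Then $Q=\mathrm{Cov}^{1/2}Q_0\mathrm{Cov}^{1/2}$, so

$$\frac{\rho^2}{2d}\lambda_{\min}(Q_0)\le\lambda_{\min}(Q)\le\frac{2\rho^2}{d}\lambda_{\min}(Q_0).\tag{4}$$

Uniform data are only a convenience. Changing every probability $p^*(x)$ by a factor of at most two changes each $b_i$ and $\mathrm{Cov}$ by at most that factor, and so changes $T$ by a factor of at most four.

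### 3.2 An Intersection of Random Slabs

Let $n=2d$, and let $A$ be an $n\times d$ matrix with independent $\mathcal N(0,1/n)$ entries and rows $a_j^T$. Write $s_k(\cdot)$ for the $k$-th *smallest* singular value. The following estimate is proved in the appendix.

**Claim 1.** With probability tending to one, the following holds simultaneously for all $1\le k\le d/1000$ and all $d\times n$ matrices $B$ whose rows satisfy $\sum_i\|B_i\|_1^2\le n$:

$$s_k(BA)\le C\left(k/d+d^{-1/3}\ln^{4/3}d\right).$$

The difficulty is that $B$ may depend on $A$. Union bounds over coefficient matrices for random polytopes go back to Gluskin [5], and Szarek [6] combined them with singular value estimates. Tikhomirov [8] and Friedland [9, 10] developed this approach to bound the Banach–Mazur distance to the cube from below; Maurey's sampling argument is used in [9].

Distance bounds do not directly give Claim 1. If $s_1(BA)\ge\sigma$, the slabs $|B_i^TAv|\le\|B_i\|_1$ place the polytope below within distance $O(\sqrt d/\sigma)$ of a cube. A distance exponent $a$ thus yields a slowdown exponent $2a-1$. The known lower and upper distance exponents are $5/8$ and $2/3$ [10, 11], so this route stops at $1/3$. To reach $2/3$, we sample the entries of $B$ with probabilities adapted to the spectrum of $BA$, and control a relative error up to a matrix of small rank.

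**Proof of Theorem 1.** With probability tending to one, $s_1(A)\ge1/4$ and $\max|A_{ji}|\le3\sqrt{\ln d/n}$, by standard Gaussian estimates. Fix $A$ with these properties and that of Claim 1. Apply Section 3.1 to

$$K=\{v:\|Av\|_\infty\le1\},\qquad\rho=\tfrac13\sqrt{n/\ln d}.$$

Every point of $K$ has length at most $4\sqrt n$, so $\Lambda\le Cd\ln d$.

The $4d$ features $(1\pm a_j^TF)/(2n)$ are admissible and give $Q_0=A^TA/n\succeq I/(16n)$. By (4), $T_{4d}\le Cd\ln d$.

Now take any preprocessing with at most $d+r$ features. Since $K$ is symmetric and $f_i\ge0$ on $K$, we have $|u_i^Tv|\le b_i\|Av\|_\infty$ for all $v$. By the Hahn–Banach theorem, $u_i=A^T\xi_i$ with $\|\xi_i\|_1\le b_i$. Put $B_i=\sqrt{n/b_i}\,\xi_i$. Then

$$\sum_i\|B_i\|_1^2\le n\sum_ib_i\le n,\qquad v^TQ_0v=\frac1n\sum_i(B_i^TAv)^2.$$

Let $B$ consist of the first $d$ of these rows. The span of the $r+1$ lowest right singular vectors of $BA$ contains a unit vector on which all the remaining terms vanish. Hence $\lambda_{\min}(Q_0)\le s_{r+1}(BA)^2/n$.

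If $r+1\le d/1000$, the theorem follows from Claim 1 and (4). Otherwise $d^2/r^2\le C$, and it follows from $T_{d+r}\ge T_{4d}$. ∎

### 3.3 Features on Widely Separated Scales

A larger loss occurs when the natural features have very different means. A combination of such features can then make effective use of only one of them.

**Proof of Theorem 3.** Put $n=d+1$ and split $\{1,\dots,n\}$ into two blocks, each of size at least $d/2$. Let $V\subset\mathbb R^n$ consist of the vectors that sum to zero on each block, so that $V\times\mathbb R$ has dimension $d$. With $\nu_j=n^{-4j}$, define the polytope $K\subset V\times\mathbb R$ by

$$\psi_j^\pm(v,y)=\nu_j\pm\sqrt{\nu_j}\,v_j+y\ge0\quad(1\le j\le n),\qquad y\le1.$$

The origin is interior, so Section 3.1 applies in orthonormal coordinates.

The features $\psi_j^\pm/(4n)$ are admissible. Their matrix $Q_0$ has quadratic form $\frac1{2n}\sum_j(v_j^2+y^2/\nu_j)$, so $\lambda_{\min}(Q_0)\ge1/(2n)$.

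Consider instead any $d$ admissible features. By Farkas' lemma, $f_i$ equals $\sum_{j,\pm}w_{ij}^\pm\psi_j^\pm$ plus a nonnegative combination of $1-y$ and $1$, where $w_{ij}^\pm\ge0$. Put $w_{ij}=w_{ij}^++w_{ij}^-$ and $w_i=\sum_jw_{ij}$. Evaluation at $(0,1)$ gives $\sum_iw_i\le1$, and evaluation at the origin gives $b_i\ge w_{ij}\nu_j$.

On vectors $(v,0)$ the quadratic form of $Q_0$ is $\|Bv\|^2$, where $B_{ij}=(w_{ij}^+-w_{ij}^-)\sqrt{\nu_j/b_i}$. Rows with $w_i=0$ vanish. In the other rows,

$$|B_{ij}|\le\sqrt{w_i}\,\min\{\xi_{ij},1/\xi_{ij}\},\qquad\xi_{ij}=\sqrt{w_i\nu_j/b_i}.$$

For fixed $i$, the numbers $\xi_{ij}$ form a geometric sequence of ratio $n^{-2}$, so at most one lies in $(1/n,n)$. The other entries of the row have squares summing to at most $4w_i/n^2$. Thus $B=B'+B''$, where $B'$ has at most one nonzero entry per row, $\|B'\|_F\le1$, and $\|B''\|_F\le2/n$.

Since $d<n$, some column $j$ of $B'$ is zero. Let $J$ be the block containing $j$, and take $v=e_j-\mathbf 1_J/|J|\in V$. Then $1/2\le\|v\|^2\le1$ and $\|Bv\|\le1/|J|+2/n\le4/d$. Hence $\lambda_{\min}(Q_0)\le32/d^2$. By (4), $T_d/T_\infty\ge d^2/(256n)\ge d/512$. ∎

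## 4 Recovering the Rate with Few Features

### 4.1 Selecting Features

Can a fast but large set of features be made small? When some redundancy may remain, two known results suffice.

* **Sparsification with linear constraints** [12, Theorem 1.2]. Let $d\times d$ matrices $P_1,\dots,P_M\succeq0$ sum to $I$, and let $\mathcal H\subset\mathbb R^M$ be a subspace of codimension $O(d)$. There is $w\ge0$ with $O(d)$ nonzero entries such that $w-\mathbf 1\in\mathcal H$ and $\sum_iw_iP_i\succeq I/2$.
* **Subset selection** [13, Theorem 3.5]. Given $n$ vectors $v_j$ spanning $\mathbb R^d$ and $d<k\le n$, one can keep at most $k$ of them while reducing $\lambda_{\min}(\sum v_jv_j^T)$ by a factor of at most $(1+\sqrt{n/k})^2(1-\sqrt{d/k})^{-2}$.

**Proof of Theorem 2(a).** Start with a preprocessing that has $T\le2T_\infty$. Apply the first result to $P_i=Q^{-1/2}u_iu_i^TQ^{-1/2}/b_i$ and $\mathcal H=\{h:\sum_ih_if_i=0\}$, which has codimension at most $d+1$. The nonzero features $w_if_i$ have the same sum as the original features. They form a preprocessing with

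$$n\le Cd\ \text{ features},\qquad\lambda_{\min}(Q)\ge1/(4T_\infty).\tag{5}$$

If $n\le d+r$ we are done. Otherwise apply the second result to the vectors $u_j/\sqrt{b_j}$ of this preprocessing, with $k=d+r$, and use $1-\sqrt{d/(d+r)}\ge r/(4d)$. ∎

### 4.2 Combining Features

To reach exactly $d$ features, we select all but about $d^{2/3}$ of them and build the rest as dense combinations. This division is familiar from upper bounds on the distance to the cube [15]. Here the combinations must also be nonnegative, have small means, and sum to at most one. Nonnegativity comes from the next claim, which is proved in the appendix. We write $P_Y$ for the orthogonal projection onto a subspace $Y$.

**Claim 2.** Let $Y\subset\mathbb R^n$ have dimension $p\ge1$, and let $\mu=16\sqrt{\ln(2n)}$. There are vectors $g_1,\dots,g_p$ and a $p$-dimensional subspace $Y'$ such that

$$0\le g_{ij}\le\frac{\mu\|P_Ye_j\|}{\sqrt p},\qquad\sum_ig_ig_i^T\succeq P_{Y'},\qquad\|P_{Y'}v\|\ge\frac{\|v\|}{\mu}\quad(v\in Y).$$

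We also use **restricted invertibility** [14]. If $\sum_{j=1}^na_ja_j^T=I_d$ and $1\le k<d$, there are $d-k$ linearly independent vectors $a_j$, $j\in J$, such that every nonzero eigenvalue of $\sum_{j\in J}a_ja_j^T$ is at least $(1-\sqrt{1-k/d})^2d/n$.

**Proof of Theorem 2(b).**

*Step 1: discard very small features.* The features $(1\pm z_i/\sqrt\Lambda)/(2d)$ show that $T_\infty\le d\Lambda$. Also $u_j=\mathbb E_{p^*}f_jz$, so $\|u_j\|^2/b_j\le b_j\Lambda$. Starting from (5), discard every feature with $b_j<1/(8nd\Lambda^2)$. Keeping the names $n$ and $Q$ for what remains, we have

$$d\le n\le Cd,\qquad c\Lambda^{-4}\le b_j\le1,\qquad\lambda_{\min}(Q)\ge1/(8T_\infty).$$

*Step 2: select most of the features.* Put $a_j=Q^{-1/2}u_j/\sqrt{b_j}$ and $k=\lfloor d^{2/3}\rfloor$, and choose $J$ by restricted invertibility. Let $X_0$ be the $k$-dimensional orthogonal complement of $\{a_j:j\in J\}$. Then

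$$\sum_{j\in J}(a_j^Tx)^2\ge c(k/d)^2\,\mathrm{dist}(x,X_0)^2\qquad(x\in\mathbb R^d).\tag{6}$$

Put $h_j=\max\{\|P_{X_0}a_j\|,n^{-1/2}\}$, so that $\sum_jh_j^2\le2k$. The ratios $h_j/\sqrt{b_j}$ lie in $[n^{-1/2},C\Lambda^2]$. For $L=\lceil\sqrt{\ell/\ln\ell}\,\rceil$, we can therefore split all $n$ indices into classes $I_1,\dots,I_L$, within each of which the ratio varies by a factor of at most $\chi=e^{C\ell/L}$. Let $A_q$ be the $n\times d$ matrix with rows $a_j^T$ for $j\in I_q$ and zero rows elsewhere. Then $\sum_qA_q^TA_q=I$.

*Step 3: cover $X_0$ one class at a time.* Put $\delta=1/(3\mu\sqrt L)$ and $\gamma=\delta/\mu$. For $q=1,\dots,L$, consider $A_q$ restricted to $X_{q-1}$. Let $Y_q$ be the span of its left singular vectors with singular value at least $\delta$, and let $p_q=\dim Y_q$. Apply Claim 2 to $Y_q$ and set

$$R_q=P_{Y_q'}A_q,\qquad X_q=X_{q-1}\cap\ker R_q.$$

If $p_q=0$, take $Y_q'=\{0\}$.

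On the span of the corresponding $p_q$ right singular vectors, $\|R_qx\|\ge\gamma\|x\|$. Since $R_q$ has rank at most $p_q$, it follows that $\dim X_q=\dim X_{q-1}-p_q$ and

$$\|R_qx\|\ge\gamma\,\mathrm{dist}(x,X_q)\qquad(x\in X_{q-1}).\tag{7}$$

For $x\in X_q$, write $A_qx=v+v'$ with $v\in Y_q$ and $\|v'\|\le\delta\|x\|$. As $P_{Y_q'}(v+v')=0$, Claim 2 gives $\|v\|\le\mu\delta\|x\|$. Thus $\|A_qx\|\le2\mu\delta\|x\|$. For $x\in X_L$, summing the squares over $q$ gives $\|x\|^2\le\frac49\|x\|^2$. Hence $X_L=\{0\}$ and $\sum_qp_q=k$.

For arbitrary $x$, apply (7) to its projection onto $X_{q-1}$. Since $\|R_q\|\le1$,
$$\mathrm{dist}(x,X_q)\le(2/\gamma)\big(\mathrm{dist}(x,X_{q-1})+\|R_qx\|\big).$$
Squaring and iterating yields

$$\|x\|^2\le(8/\gamma^2)^L\Big(\mathrm{dist}(x,X_0)^2+\sum_q\|R_qx\|^2\Big).\tag{8}$$

*Step 4: build the remaining features.* Fix $q$ with $p_q>0$. Every unit vector of $Y_q$ equals $A_qx$ for some $x\in X_0$ of length at most $1/\delta$. So $\|P_{Y_q}e_j\|\le h_j/\delta$, and this norm is zero outside $I_q$. The vectors from Claim 2 are therefore supported on $I_q$ and satisfy $g_{ij}\le h_j/(\gamma\sqrt{p_q})$. With $H_q=\max_{j\in I_q}h_j/\sqrt{b_j}$, define

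$$\phi_{qi}=\frac{\gamma}{H_q\sqrt{p_q}}\sum_{j\in I_q}\frac{g_{ij}}{\sqrt{b_j}}\,f_j\qquad(1\le i\le p_q).$$

The coefficient of each $f_j$ lies in $[0,1/p_q]$. Hence these $k$ functions are nonnegative and sum to at most one.

On $I_q$ we have $\sqrt{b_j}\le\chi h_j/H_q$, so the mean of $\phi_{qi}$ is at most $2\chi k/(H_q^2p_q)$. Its coefficient vector in $z$ is $\gamma Q^{1/2}A_q^Tg_i/(H_q\sqrt{p_q})$. The features of class $q$ thus contribute to (2) at least

$$\frac{\gamma^2}{2\chi k}\,Q^{1/2}R_q^TR_qQ^{1/2}.\tag{9}$$

Now take the $d$ features $f_j/2$, $j\in J$, and $\phi_{qi}/2$. By (6), (8) and (9), their matrix $Q'$ satisfies

$$Q'\succeq c\,d^{-2/3}\chi^{-1}(\gamma^2/8)^{L+1}Q.$$

In particular they span the model. Since $\gamma^{-2}=9\mu^4L\le C\ell^3$, both $\chi$ and $(8/\gamma^2)^{L+1}$ are at most $\exp(C\sqrt{\ell\ln\ell})$. ∎

## 5 Discussion

We have measured how far the preprocessing strategy of [1] can be improved by relaxing a single requirement, that the number of features stay fixed. For models of polynomial spread, the best invertible transformation can fall short by a factor $d^{2/3-o(1)}$, and never by more than $d^{2/3+o(1)}$. Neither knowledge of the solution nor a slack feature avoids this loss. Doubling the number of features removes it, up to a constant, in every model.

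These results concern the local rate of plain GIS. They do not cover line search, over-relaxation or sequential updates. The sample spaces in the examples may be exponentially large. The upper bounds convert a fast redundant representation into a small one, and do not address the cost of finding it. Without a bound on $\Lambda$, Theorem 3 shows that the worst loss for $r=0$ is at least linear in $d$, but we have not determined its exact order.

## A Appendix

We first treat a fixed coefficient matrix, then deduce Claim 1, and finally prove Claim 2. Until that last proof, $d$ is large, $n=2d$, and $A$ is the Gaussian matrix of Section 3.2.

Write $\sigma_j(X)$ for the $j$-th *largest* singular value of $X$, and $\varepsilon_l(X)$ for the Frobenius distance from $X$ to the matrices of rank at most $l$. We use the inequality $\sigma_{l+j}(X)\le\varepsilon_l(X)/\sqrt j$, Weyl's inequalities for sums and products, and two probabilistic facts.

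The first is Szarek's theorem [6, 7]. If $G$ is a $j\times j$ standard Gaussian matrix and $1\le l\le j/2$, then with probability at least $1-Ce^{-cl^2}$,

$$cl/\sqrt j\le s_l(G)\le Cl/\sqrt j.\tag{10}$$

For the second, let the $d\times d$ matrix $\Omega$ be uniform on $SO(d)$ or have independent $\mathcal N(0,1/n)$ entries. For fixed $X$ and $Y$, with probability at least $1-Ce^{-cl^2}$,

$$\varepsilon_{4l}(X\Omega Y)\le2\,\varepsilon_l(X)\varepsilon_l(Y)/\sqrt d.\tag{11}$$

(Proof of (11): Remove the top $2l$ singular values from $X$ and from $Y$, obtaining $X'$ and $Y'$. This changes the product by a matrix of rank at most $4l$. Put $a=\varepsilon_l(X)\varepsilon_l(Y)$. The function $\Omega\mapsto\|X'\Omega Y'\|_F$ has mean square at most $a^2/d$ and Lipschitz constant at most $a/l$ in the Frobenius norm. By Gaussian concentration, or concentration on $SO(d)$ [16], a 1-Lipschitz function exceeds its mean by $u$ with probability at most $Ce^{-cdu^2}$. Take $u=l/\sqrt d$.)

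For a diagonal $n\times n$ matrix $W\succeq I$, put $\|x\|_W=\|W^{1/2}Ax\|$. Let $s_k^W(B)$ be the $k$-th smallest singular value of $BA$ when its domain carries this norm.

**Claim 3.** Fix a $d\times n$ matrix $B$ of rank $d$, a diagonal $W\succeq I$ with trace at most $2n$, and integers $m\ge1$ and $400m\le k\le d$. With probability at least $1-Ce^{-cm^2}$, there is a $2m$-dimensional subspace on which

$$\|x\|_W\le C\|x\|,\qquad\|BAx\|\le C\,\frac mk\sqrt{\ln(ed/k)}\ s_k^W(B)\,\|x\|.$$

**Proof.** A left orthogonal factor of $B$ is irrelevant. So write $B=N^{-1}O_1^T$, where $N=\mathrm{diag}(\tau_1\ge\dots\ge\tau_d>0)$ and $[O_1,O_2]$ is orthogonal. The matrices $G=O_1^TA$ and $\Gamma=O_2^TA$ are independent $d\times d$ Gaussian matrices. Put $l=\lfloor k/20\rfloor\ge20m$ and $\eta=\varepsilon_l(N)$. Note that $\|W^{1/2}\|_F\le2\sqrt d$. Each event used below fails with probability at most $Ce^{-cm^2}$.

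The number $1/s_k^W(B)$ is the $k$-th largest singular value of

$$W^{1/2}A(BA)^{-1}=W^{1/2}O_1N+W^{1/2}O_2\Gamma G^{-1}N.$$

The first term has $\sigma_{3l}\le\sigma_l(W^{1/2})\sigma_{2l}(N)\le2\eta\sqrt d/l$.

For the second term, apply (10) at all indices from $l$ to $d/2$ and use monotonicity beyond. This gives $\varepsilon_l(G^{-1})\le Cd/\sqrt l$. Multiplying $G^{-1}$ on the right by an independent uniform rotation preserves its law, so (11) gives $\varepsilon_{4l}(G^{-1}N)\le C\eta\sqrt{d/l}$. Now condition on $G$ and apply (11) to $\Gamma$. The second term has $\varepsilon_{16l}\le C\eta\sqrt{d/l}$, and hence $\sigma_{17l}\le C\eta\sqrt d/l$. Since $k\ge20l$,

$$1/s_k^W(B)\le C\eta\sqrt d/k.\tag{12}$$

Choose $j>l$ to maximize $j\tau_j^2$. This index is not random, and
$$\eta^2=\sum_{i>l}\tau_i^2\le j\tau_j^2\ln(d/l).$$
Condition on the last $d-j$ rows of $G$. On their kernel, the first $j$ rows form a $j\times j$ Gaussian matrix. By (10), this kernel contains a $10m$-dimensional subspace $X$, depending only on $G$, on which $\|Gx\|\le Cm\|x\|/\sqrt{jd}$. For $x\in X$, only the first $j$ coordinates of $Gx$ can be nonzero. Therefore

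$$\|BAx\|\le\frac{\|Gx\|}{\tau_j}\le\frac{Cm\sqrt{\ln(d/l)}}{\eta\sqrt d}\,\|x\|.$$

With (12), this proves the second inequality of the claim on $X$.

Finally,
$$W^{1/2}AP_X=W^{1/2}O_1GP_X+W^{1/2}O_2\Gamma P_X.$$
The first term has $\sigma_m\le2\sqrt{d/m}\cdot Cm/\sqrt{jd}\le C$. By (11), conditionally on $G$, the second has $\varepsilon_{4m}\le C\sqrt m$ and hence $\sigma_{5m}\le C$. So $\|x\|_W\le C\|x\|$ on a subspace of $X$ of dimension at least $4m$. ∎

**Proof of Claim 1.**

*Step 1: a finite family.* Let $c_0$ be a small absolute constant. Consider the $d\times n$ matrices with at most $c_0m^2/\ln d$ nonzero entries, each a multiple of $d^{-5}$ of magnitude at most $d^3$. Move each by at most $d^{-4}$ in Frobenius norm, in a fixed way, to give it rank $d$. Call the resulting family $\mathcal F_m$. It has at most $e^{11c_0m^2}$ members.

There are at most $\binom{2n}{n}\le16^d$ diagonal matrices $W$ with positive integer entries and trace at most $2n$. If $c_0$ is small enough, a union bound shows that, with probability tending to one, the conclusion of Claim 3 holds for all such $W$, all $m\ge d^{2/3}$, all $400m\le k\le d$, and all members of $\mathcal F_m$.

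Fix $A$ with this property and with $s_1(A)\ge1/4$. Let $B$ be any matrix as in Claim 1, and let

$$C_0d^{-1/3}\ln^{4/3}d\le t\le1,$$

where $C_0$ is a large absolute constant. We will show that

$$s_m(BA)\le Ct\quad\text{for some }m\ge td/1000.\tag{13}$$

The claim follows on taking $t=\max\{C_0d^{-1/3}\ln^{4/3}d,\ 1000k/d\}$.

*Step 2: a norm and a scale adapted to $B$.* Put $w_j=1+\lfloor\sum_i\|B_i\|_1|B_{ij}|\rfloor$ and $W=\mathrm{diag}(w_j)$. Its trace is at most $2n$. For all nonnegative $\alpha_i$ and $\beta_j$, Cauchy–Schwarz gives

$$\sum_{i,j}|B_{ij}|\sqrt{\alpha_i\beta_j}\le\Big(\sum_{i,j}\frac{|B_{ij}|\alpha_i}{\|B_i\|_1}\Big)^{1/2}\Big(\sum_{i,j}\|B_i\|_1|B_{ij}|\beta_j\Big)^{1/2}\le\Big(\sum_i\alpha_i\sum_jw_j\beta_j\Big)^{1/2},\tag{14}$$

where zero rows are omitted. In particular $\|Bv\|\le\|W^{1/2}v\|$ for all $v$, so the numbers $\lambda_i=s_i^W(B)$ are at most one.

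By the singular value decomposition, there are an orthogonal $U$ and an invertible $R$ with

$$\|Ry\|_W=\|y\|\ \text{ for all }y,\qquad U^TBAR=\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d).$$

Then $\|AR\|\le1$ and $\|R\|\le4$. Define

$$D=\Sigma+tI,\qquad S=\mathrm{tr}\,D^{-1},\qquad\kappa=\max_i\frac{i}{(\lambda_i+t)\sqrt{\ln(ed/i)}},\qquad m=\lfloor t\kappa/401\rfloor,$$

and let the maximum be attained at $i=k_0$. Taking $i=d$ shows that $\kappa\ge d/2$. The definition also gives $k_0\ge t\kappa$ and $(\lambda_i+t)^{-1}\le\kappa\sqrt{\ln(ed)}/i$. Consequently

$$m\ge t\kappa/500\ge td/1000\ge d^{2/3},\qquad k_0\ge401m,\qquad S\le\kappa\ln^{3/2}(ed).\tag{15}$$

*Step 3: sampling with small relative error.* For a $d\times n$ matrix $\tilde B$, define

$$Z=D^{-1/2}U^T(\tilde B-B)ARD^{-1/2}.$$

Put $\alpha_i=\|D^{-1/2}U^Te_i\|^2$ and $\beta_j=\|D^{-1/2}R^Ta_j\|^2$. Since $R^TA^TWAR=I$, both $\sum_i\alpha_i$ and $\sum_jw_j\beta_j$ equal $S$. So the left side of (14) is at most $S$.

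Independently for each entry, set $\tilde B_{ij}=B_{ij}/\pi_{ij}$ with probability

$$\pi_{ij}=\min\Big\{1,\ d^{-2}+\frac{100S}{m}|B_{ij}|\sqrt{\alpha_i\beta_j}\Big\},$$

and set it to zero otherwise. The expected number of nonzero entries is at most $2+100S^2/m$, and

$$\mathbb E\|Z\|_F^2=\sum_{i,j}B_{ij}^2(\pi_{ij}^{-1}-1)\alpha_i\beta_j\le m/100.$$

By Markov's inequality, some outcome meets both bounds to within a factor three. By (15), its number of nonzero entries is at most $Cmt^{-2}\ln^3d$. This is at most $c_0m^2/\ln d$ when $C_0$ is large, because $mt^2\ge C_0^3\ln^4d/1000$. Its entries have magnitude at most $d^2\sqrt n\le d^3$.

Round these entries toward zero to multiples of $d^{-5}$ and pass to the corresponding member of $\mathcal F_m$. This changes $Z$ by at most $3d^{-4}/t$ in Frobenius norm. We obtain $\tilde B\in\mathcal F_m$ with $\|Z\|_F^2\le m/9$. Hence

$$Z=Z_0+Z_1,\qquad\|Z_0\|\le1/3,\qquad\mathrm{rank}\,Z_1\le m.$$

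*Step 4: small singular values of $\tilde BA$.* With $H=D^{1/2}(I+Z_0)D^{1/2}$, we have

$$U^T\tilde BAR=\Sigma+D^{1/2}ZD^{1/2}=H-tI+D^{1/2}Z_1D^{1/2}.\tag{16}$$

Since $\|(I+Z_0)^{-1}-I\|\le1/2$, every $y$ satisfies $y^TH^{-1}y\ge\frac12y^TD^{-1}y$. Applying this on the first $k_0$ coordinates gives $s_{k_0}(H)\le2(\lambda_{k_0}+t)$. By (16),
$$s_{k_0-m}^W(\tilde B)\le3(\lambda_{k_0}+t).$$

Apply the conclusion of Claim 3 to $\tilde B$ with $k=k_0-m$, which is at least $400m$ and at least $k_0/2$. We obtain a $2m$-dimensional subspace on which

$$\|x\|_W\le C\|x\|,\qquad\|\tilde BAx\|\le C(m/\kappa)\|x\|\le Ct\|x\|.\tag{17}$$

*Step 5: returning to $B$.* Write $x=Ry$, and restrict to an $m$-dimensional subspace on which (17) holds and $Z_1D^{1/2}y=0$. There $\|y\|\le C\|x\|$, and (16) gives

$$y^T\Sigma y\le\|y\|\,\|\tilde BAx\|+\tfrac13\big(y^T\Sigma y+t\|y\|^2\big).$$

Thus $y^T\Sigma y\le C_1t\|x\|^2$ for an absolute constant $C_1$.

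Let $y'$ keep only those coordinates of $y$ for which $\lambda_i\le64C_1t$, and put $x'=Ry'$. Then $\|y-y'\|\le\|x\|/8$, so $\|x-x'\|\le\|x\|/2$. The linear map $x\mapsto x'$ is therefore injective. On its $m$-dimensional image,

$$\|BAx'\|=\|\Sigma y'\|\le64C_1t\|y\|\le Ct\|x'\|.$$

This proves (13). ∎

**Proof of Claim 2.** Define $\omega\in\mathbb R^n$ by $\omega_j=\mu\|P_Ye_j\|/(4\sqrt p)$, so that $\|\omega\|=\mu/4$. A uniform unit vector $v$ in a space of dimension $p'$ satisfies $\Pr(|a^Tv|>u\|a\|)\le2e^{-p'u^2/2}$ for each fixed $a$. Hence a uniform unit vector in any subspace of $Y$ of dimension at least $p/2$ satisfies

$$|v_j|\le\omega_j\quad\text{for all }j\tag{18}$$

with probability greater than $1-1/n$.

Choose a unit vector $v_0\in Y$ satisfying (18), with its sign such that $\omega^Tv_0\ge0$. Put $g=2\omega+v_0$. Then $\omega\le g\le3\omega$ coordinatewise and $g^Tv_0\ge1$, so
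$$1\le\|P_Yg\|\le\|g\|\le\mu.$$
Let $Y_0=Y\cap g^\perp$, which has dimension $p-1$, and let $Y'=Y_0\oplus\mathbb Rg$.

Take the vertices $\zeta_1,\dots,\zeta_p$ of a regular simplex in $Y_0$, normalized so that $\sum_i\zeta_i=0$ and $\sum_i\zeta_i\zeta_i^T=P_{Y_0}$. For $p=1$, take $\zeta_1=0$. Each vertex has length at most one. After a uniform orthogonal transformation of $Y_0$, all $p\le n$ vertices satisfy (18) with positive probability. Fix such a choice and put $g_i=g+\zeta_i$. Then $0\le g_{ij}\le4\omega_j$, and

$$\sum_ig_ig_i^T=p\,gg^T+P_{Y_0}\succeq P_{Y'}.$$

Finally, write $v\in Y$ as the orthogonal sum $v'+aP_Yg/\|P_Yg\|$, with $v'\in Y_0$. Then

$$\|P_{Y'}v\|^2=\|v'\|^2+a^2\|P_Yg\|^2/\|g\|^2\ge\|v\|^2/\mu^2.\qquad∎$$
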